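\documentclass[a4paper,10pt]{article}
\usepackage[margin=2.3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[round]{natbib}
\usepackage[title]{appendix}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\DeclareMathOperator*{\argmax}{arg\,max}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Eq}{\mathbf{E}}
\newcommand{\Eh}{\widehat{\mathbf{E}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\fK}{f^{Kelly}}
\newcommand{\Gb}{\overline{G}}

\begin{document}

\title{The Risk Aversion of Natural Selection:\\ Bet-Hedging with Extinction and Finite Horizons in an Island Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Bet-hedging theory usually predicts the Kelly strategy, which maximizes long-term growth. Portfolio theory offers criteria that account for ruin or for a finite horizon, but they contain a risk-aversion parameter, and Tal and Tran have objected that evolution supplies no value for it. We derive this parameter from population dynamics. We study an individual-based infinite-island model with Beverton--Holt competition on a scale $K$, independent finite Markov environments, a positive fitness matrix, dispersal rate $m=K^{-a}$, and all static strategies initially present. For large $K$, strategies die out if their certainty-equivalent growth rate at relative risk aversion $a$ is negative. When this rate is positive for some strategy, we locate the long-run distribution of strategies as $K\to\infty$, apart from two boundary cases. In permanent patches that support growth, and for $a\ne1$, selection maximizes growth subject to this rate being non-negative. For i.i.d.\ environments and $a>1$, this is exactly risk-constrained Kelly gambling with parameter $a-1$. In patches with a geometric lifetime, selection instead maximizes certainty-equivalent growth at an explicit risk aversion smaller than one.
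\end{abstract}

\noindent{\em Keywords: bet-hedging, risk-constrained Kelly gambling, risk aversion, metapopulation, extinction risk, finite time horizon.}

\section{Introduction}

\begin{quote}
``My ventures are not in one bottom trusted, nor to one place.''\\ -- Shakespeare, {\em The Merchant of Venice}
\end{quote}

\noindent
A genotype that spreads its offspring over several phenotypes faces the same problem as a gambler who spreads a bankroll over several bets. In both cases the classical answer is to maximize expected logarithmic growth \citep{kelly,breiman,cohen}. The resulting Kelly strategy suffers deep drawdowns. Gamblers respond by betting less, and one may ask whether natural selection does the same in populations that a drawdown can destroy.

\citet{tt} studied this question through a contest between two lineages, in the tradition of \citet{bc80,bc88}. They found the Kelly strategy to be the equilibrium at every horizon, and their simulations showed it losing this status at high extinction thresholds. They also considered the risk-sensitive criteria of portfolio theory and set them aside. Such criteria need a level of risk aversion or a horizon, and it was unclear what value evolution would give to either. They doubted in particular that the drawdown constraint of \citet{brb} is a natural description of extinction risk. Their open problems include high extinction risk, more than two lineages, and Markov environments.

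Here we show that in a subdivided population the dynamics determine the risk aversion. We assume no payoff function. Individuals reproduce, compete and disperse, all strategies are present at once, and we ask which ones are eventually carried by most individuals. With local population scale $K$ and dispersal rate $m$, the decisive number is
\begin{equation}\label{eq:a}
a=\frac{\log(1/m)}{\log K}.
\end{equation}
It acts as a coefficient of relative risk aversion in a test that surviving strategies must pass. For $a>1$ and i.i.d.\ environments in permanent patches, selection solves precisely the problem of \citet{brb}, whenever that problem is strictly feasible. For patches of finite lifetime it solves a different problem, which is more tolerant of risk than Kelly's.

\subsection{Background: growth rates and certainty equivalents}

Let $(e_t)$ be a stationary irreducible Markov chain on a finite set, with transition matrix $P$ and stationary law $p$. There are $k$ phenotypes, and phenotype $j$ has fitness $o_{ej}>0$ in environment $e$. We assume that the columns of $[o_{ej}]$ are linearly independent. A random fitness matrix with finitely many values is included by enlarging the set of environments. A strategy is a point $f$ of the simplex $\Delta$ of phenotype distributions. Put
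\[
w(f,e)=\sum_j f_jo_{ej},\qquad W_{s,t}(f)=\prod_{u=s}^{t-1}w(f,e_u),\qquad G(f)=\sum_e p_e\log w(f,e).
\]
The growth rate $G$ is strictly concave. Its maximizer is $\fK$ and its maximum is $G^*$. We also use
\[
\Lambda(f,\theta)=\lim_{n\to\infty}\frac1n\log\E\,W_{0,n}(f)^\theta ,
\]
the logarithm of the Perron eigenvalue of $[w(f,e)^\theta P_{ee'}]$. For i.i.d.\ environments it equals $\log\sum_ep_e\,w(f,e)^\theta$.

Suppose that in each round everything is also lost with probability $\delta\in[0,1)$. To a gambler with constant relative risk aversion $a>0$, the strategy $f$ is then worth as much as sure growth at the rate
\begin{equation}\label{eq:Gamma}
\Gamma_a(f)=\frac{\log(1-\delta)+\Lambda(f,1-a)}{1-a}.
\end{equation}
The exceptions to this formula are $\Gamma_1=G$ when $\delta=0$, and $\Gamma_a=-\infty$ when $\delta>0$ and $a\ge1$. We call $\Gamma_a$ the {\em certainty-equivalent growth rate}.

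For i.i.d.\ environments, {\em risk-constrained Kelly gambling} \citep{brb} is the problem
\begin{equation}\label{eq:rck}
\text{maximize } G(f)\quad\text{subject to}\quad \sum_ep_e\,w(f,e)^{-\gamma}\le1 ,
\end{equation}
where the gambler chooses $\gamma>0$. With $\delta=0$, its constraint reads $\Gamma_{1+\gamma}(f)\ge0$.

\section{Methods}

\subsection{The island model}

There are infinitely many identical patches with independent environments, and we follow one of them. Its state $Z_t$ is the counting measure on $\Delta$ that lists the strategies of its $N_t$ inhabitants. Let $K$ be a large integer, fix $a>0$, and put $m=K^{-a}$. The measure
\[
\mu_t=\E Z_t/K
\]
describes the whole population, and its total mass $|\mu_t|$ is the mean density. One generation consists of three steps.
\begin{enumerate}
\item[(1)] With probability $\delta$, independently of everything else, the patch is disturbed. We put $\xi_t=0$ if this happens and $\xi_t=1$ otherwise.
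\item[(2)] Each individual of strategy $f$ is independently replaced by a Poisson number of offspring of strategy $f$, with mean
\[
\frac{\xi_t\,w(f,e_t)}{1+N_t/K}.
\]
\item[(3)] Each individual of generation $t$ also sends, on average, $m$ propagules to other patches. Thus generation $t+1$ receives an independent Poisson process of immigrants with intensity $mK\mu_t$.
\end{enumerate}
Initially $Z_0$ is a Poisson process with intensity $K\mu_0$, independent of the environment. Here $\mu_0$ is any probability measure with full support on $\Delta$. There is no mutation. Local extinction needs no threshold, since the number of individuals can reach zero.

We say that the population {\em persists} if $\liminf_T T^{-1}\sum_{t<T}|\mu_t|>0$ for all large $K$. We say that {\em evolution selects} a closed set $S\subset\Delta$ if, for every neighbourhood $U$ of $S$,
\begin{equation}\label{eq:select}
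\lim_{K\to\infty}\ \liminf_{T\to\infty}\ \frac{\sum_{t<T}\mu_t(U)}{\sum_{t<T}|\mu_t|}=1 .
\end{equation}
In words, almost all individuals that ever live use a strategy close to $S$. This is a statement about the full polymorphic dynamics, and it does not presuppose convergence to an equilibrium.

\subsection{The viability test}

\begin{thm}\label{thm:1}
Let $a>0$ and $\delta\in[0,1)$. If $\Gamma_a<0$ on a compact set $H\subset\Delta$, then for all large $K$ we have $\mu_t(H)\to0$ as $t\to\infty$.
\end{thm}

The proof is in Appendix~\ref{app:C}. In particular the population dies out if $\max\Gamma_a<0$. We now assume $\max\Gamma_a>0$ and ask which strategy prevails.

\subsection{Permanent patches: selection under extinction risk}

\begin{thm}\label{thm:2}
Let $\delta=0$, $G^*>0$, $a\neq1$ and $\max\Gamma_a>0$. Then the population persists, and evolution selects the single strategy
\begin{equation}\label{eq:fa}
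f^a=\argmax\{G(f):\ \Gamma_a(f)\ge0\}.
\end{equation}
The long-run average fraction of occupied patches tends to $1$ as $K\to\infty$. For $a<1$ we have $f^a=\fK$. For $a>1$ and i.i.d.\ environments, $f^a$ solves \eqref{eq:rck} with $\gamma=a-1$.
\end{thm}

The proof occupies Appendices~\ref{app:D}--\ref{app:H}. When $a>1$, a colony must last about $K^{a-1}$ generations to found another one, and it ends when it suffers a drawdown by a factor of about $K$. This gives the constraint. When two strategies meet in a patch, the one with larger $G$ has the advantage. This gives the objective.

The difficulty is that $f^a$ may lie on the boundary of the feasible set. Then every safely viable strategy can be displaced by a slightly faster one, and we do not know the composition of the population at any given time. We therefore follow a small set of test strategies just inside the boundary. Their colonies are displaced very slowly, because the viable competitors have almost no advantage over them. If empty or slow-growing patches were common, the test strategies would multiply without bound.

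In one natural setting, the point at which the Kelly strategy fails does not depend on the details of the environment.

\begin{cor}\label{cor:1}
Let $\delta=0$, $G^*>0$ and $a\ne1$, with i.i.d.\ environments. Suppose that $\fK$ uses every phenotype, and that some strategy $f^D$ has fitness $1$ in every environment. Then evolution selects $\fK$ if and only if $a\le2$. For $a>2$ and large $K$, all strategies near $\fK$ die out while the population persists.
\end{cor}

\begin{proof}
At an interior maximum of $G$ we have $\sum_ep_eo_{ej}/w(\fK,e)=1$ for all $j$. Averaging with weights $f^D_j$ gives $\Gamma_2(\fK)=0$. Since $G^*>0$, the function $w(\fK,\cdot)$ is therefore not constant, and $\Gamma_a(\fK)$ is strictly decreasing in $a$. Also $\sum_ep_ew(\fK,e)>1$, so $\Gamma_a((1-x)f^D+x\fK)>0$ for small $x>0$. Apply Theorems~\ref{thm:1} and~\ref{thm:2}.
\end{proof}

The strategy $f^D$ may be perfect dormancy, or a Dutch book that breaks even. The threshold $a=2$ corresponds to about one immigrant per patch every $K$ generations.

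\subsection{Ephemeral patches: selection under a finite horizon}

When $\delta>0$, local growth is cut off after a geometric time with mean $1/\delta$. The same analysis covers permanent patches in which every strategy declines.

\begin{thm}\label{thm:3}
Suppose that $\delta>0$ or $G^*<0$, and that $\max\Gamma_a>0$. Then $a<1$, and there is a unique $a^*\in(a,1)$ such that
\begin{equation}\label{eq:astar}
\max_f\Gamma_{a^*}(f)=0 .
\end{equation}
The population persists, and evolution selects the set of maximizers of $\Gamma_{a^*}$. For i.i.d.\ environments this set is the single strategy maximizing $\sum_ep_e\,w(f,e)^{1-a^*}$.
\end{thm}

The proof is in Appendix~\ref{app:I}. Equation~\eqref{eq:astar} does not involve $a$. As long as dispersal suffices for persistence, the evolved risk aversion is set by the horizon, the environment and the fitness matrix. If $G^*>0$ and $\delta\downarrow0$, then $a^*\uparrow1$ and the maximizers tend to $\fK$.

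\subsection{An example}

Take a dormant phenotype with fitness $1$ and an active phenotype with fitness $2$ or $1/2$, the two cases being equally likely and independent over time. The Kelly strategy makes half of the offspring active, and in permanent patches it is selected for $a\le2$, $a\ne1$. At $a=3$ the selected active fraction is the positive solution in $[0,1]$ of $(1+f)^{-2}+(1-f/2)^{-2}=2$, about $0.330$. In patches with $\delta\approx0.029$ one finds $a^*=2/3$, and for every $a<2/3$ the selected fraction is about $0.757$.

\section{Discussion}

Extinction risk and a finite horizon are often given together as reasons for caution. The example shows that they can act in opposite directions. In permanent isolated patches, a good run of environments is wasted on a population that is already crowded, while a bad run destroys the colony. In ephemeral patches, most individuals live in the few colonies that have had a good run, and selection favours strategies that exploit such runs.

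Temporal correlations also enter the prediction. The Kelly strategy depends only on the stationary law $p$, whereas \eqref{eq:fa} and \eqref{eq:astar} involve the whole transition matrix.

\subsection{Other approaches to risk in evolution}

The heuristic behind Theorem~\ref{thm:2} combines familiar ideas. Extinction times under environmental noise grow as a power of carrying capacity \citep{lande}. A metapopulation persists when colonization outpaces local extinction \citep{levins}, and fitness can be measured by the number of dispersers descended from one immigrant \citep{mg}. Local competition can push a trait towards the limit of viability, as in models of superinfection \citep{nm}, and short-sighted selection can erode bet-hedging \citep{lr}. Behind Theorem~\ref{thm:3} stand the persistence of coupled sinks \citep{jy} and the role of fractional moments in multiplicative growth \citep{ds}. To our knowledge, the optimization principles \eqref{eq:fa} and \eqref{eq:astar} have not previously been derived from population dynamics.

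Other routes lead away from the geometric mean as well. \citet{gillespie} and \citet{xl} treat selection against demographic variance. \citet{koshkin} motivate power means by a mean--variance approximation for partly correlated risks. \citet{hn} derive heterogeneous risk attitudes while keeping long-run growth as the objective. Closest in aim are \citet{mmd}, who simulate one finite population that is restarted after each extinction. They find safer strategies at small sizes and a return to growth maximization at large sizes. In our model the departure from Kelly survives the limit $K\to\infty$.

\subsection{Relation to competitive optimality}

Our results do not contradict the horizon invariance in \citet{bc88} and \citet{tt}. Their games reward relative size in a single contest. In the island model a local victory matters only through the emigrants it produces. For permanent patches, local competition still supplies the objective $G$, so the Kelly strategy is selected over a whole range of $a$. This agrees with the robustness to low extinction risk reported by Tal and Tran. Theorem~\ref{thm:2} identifies, for our model, where that range ends and what is selected beyond it.

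\section{Conclusion}

In the island model, strategies must pass a certainty-equivalent test at risk aversion $\log(1/m)/\log K$. Among those that pass, permanent patches with positive growth favour the fastest, and ephemeral patches favour the optimum of a power utility given by \eqref{eq:astar}.

The selection theorems leave out $a=1$, the case $\delta=G^*=0$, and the critical case $\max\Gamma_a=0$. They take the time average before the limit $K\to\infty$ and give no rate of convergence. Finitely many patches, correlated patches and recurrent mutation remain to be treated.

\begin{appendices}

\section{Conventions and estimates for the environment}\label{app:A}

Positive constants $c,C$ do not depend on $K$ or on time. The abbreviation {\em whp} means with probability tending to $1$ as $K\to\infty$. Such statements, and all $o(1)$ terms, are uniform in the starting time, the admissible history and the strategies concerned. Given the history, the future environment is again a Markov chain with matrix $P$.

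Fix $b\ge2$ with $1/b\le o_{ej}\le b$, and let $m\le1/2$. The local offspring have total mean at most $bK$, so $|\mu_t|\le2b$ by induction. Given the past, $Z_t$ is a Poisson process with total mean at most $2bK$. Hence $N_t<3bK$ except with probability $e^{-cK}$. We discard this exception over polynomially many generations without comment. Its contribution to $\mu_t$ is $o(1)$.

By Perron--Frobenius theory,
\begin{equation}\label{eq:PF}
c\,e^{n\Lambda(f,\theta)}\le\E[W_{0,n}(f)^\theta\mid e_0]\le C e^{n\Lambda(f,\theta)},
\end{equation}
uniformly in $f$ and bounded $\theta$. The function $\Lambda$ is smooth, is convex in $\theta$, and satisfies $\Lambda(f,\theta)=\theta G(f)+O(\theta^2)$. So for $\delta=0$ we have $\Gamma_a\le G$ if $a>1$ and $\Gamma_a\ge G$ if $a<1$. For $\theta<0$ the function $W_{0,n}(f)^\theta$ is log-convex in $f$. Hence $\Gamma_a$ is concave when $\delta=0$ and $a>1$. It follows that in Theorem~\ref{thm:2} the strategy $f^a$ is unique, has $G(f^a)>0$, and equals $\fK$ when $a<1$.

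A stretch of $O(\log K)$ generations is {\em typical} if
\[
|\log W_{u,v}(f)-(v-u)G(f)|\le(\log K)^{2/3}
\]
for all $f$ and all $u\le v$ in the stretch. In that case $W_{u,v}(f)=K^{o(1)}e^{(v-u)G(f)}$. By the functional central limit theorem for the occupation counts of the chain, a stretch is typical whp. By their strong law, for each $\eta>0$ there is $B$ such that, with probability at least $1/2$ from any initial state,
\begin{equation}\label{eq:lln}
|\log W_{0,t}(f)-tG(f)|\le B+\eta t/4\qquad\text{for all $t$ and $f$.}
\end{equation}

\section{Identities for a single lineage}\label{app:B}

The Mecke formula \citep[Theorem 4.1]{lp} states that a Poisson process $\Pi$ with intensity $\nu$ satisfies $\E\sum_{x\in\Pi}F(x,\Pi)=\int\E F(x,\Pi+\delta_x)\,\nu(dx)$ for $F\ge0$, where $\delta_x$ is a unit mass.

Add one individual of strategy $f$ to the patch at time $s$, leaving the immigration intensities unchanged. Let $r_f(s,t)$ be the expected size of its local lineage at time $t$. Every inhabitant belongs to the lineage of an initial individual or of an immigrant. The Mecke formula therefore gives the renewal equation
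\begin{equation}\label{eq:ren}
\mu_t(A)=\int_A r_f(0,t)\,\mu_0(df)+m\sum_{s=1}^t\int_A r_f(s,t)\,\mu_{s-1}(df).
\end{equation}
In particular, $\mu_0(A)>0$ implies $\mu_t(A)>0$ for all $t$.

Write $\Eq$ for expectation given all environments and disturbances. Consider a stretch that starts at $s$ and has no disturbance. Its {\em founders} are the individuals present at time $s$ and the later immigrants. The statements below also hold conditionally on the founders. Define the accumulated crowding
\[
D_{s,t}=\prod_{u=s}^{t-1}(1+N_u/K),
\]
which is known at time $t-1$. Let $Y_t$ be the size of the lineage of an individual of strategy $g$ alive at time $s$. The Poisson offspring law shows that $M_t=Y_tD_{s,t}/W_{s,t}(g)$ is a martingale with mean $1$, and that
\begin{equation}\label{eq:var}
\Eq[(M_t-M_{t-1})^2\mid\text{past}]=M_{t-1}\,D_{s,t}/W_{s,t}(g).
\end{equation}
Distinct lineages have conditionally independent increments.

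We use the size-biasing method of \citet{lpp}. Let $\Eh$ refer to the patch in which one extra individual of strategy $g$ is {\em planted} at each time after $s$. Planted individuals count as founders, and their lineages are included in $Y$.

\begin{lem}\label{lem:plant}
We have $\Eq Y_t=W_{s,t}(g)\,\Eh[1/D_{s,t}]$. Now condition on the founders, and let $f_i$ and $u_i$ be their strategies and arrival times, planted ones included. Then $d_t=\Eh D_{s,t}$ satisfies
\begin{equation}\label{eq:d}
d_t=1+\frac1K\sum_{v=s}^{t-1}\ \sum_{i:\,u_i\le v}d_{u_i}W_{u_i,v}(f_i),
\end{equation}
and
\begin{equation}\label{eq:mom}
\Eq Y_t\ge\frac{W_{s,t}(g)}{d_t},\qquad \Eq M_t^2=\sum_{u=s}^t\frac{d_u}{W_{s,u}(g)} .
\end{equation}
\end{lem}

\begin{proof}
The ratio $M_{u+1}/M_u$ is $Y_{u+1}$ divided by its conditional mean, and size-biasing a Poisson variable adds one to it. So the planted law has density $M_t$ with respect to the original law. This gives the first identity and $\Eq M_t^2=\Eh M_t$.

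By the martingale property, the lineage $Y^i$ of founder $i$ satisfies $\Eh[Y^i_vD_{s,v}]=d_{u_i}W_{u_i,v}(f_i)$. Sum over all founders and use $D_{s,v+1}-D_{s,v}=D_{s,v}N_v/K$ to get \eqref{eq:d}. Sum over the founders counted in $Y$ to get $\Eh M_t$. The inequality in \eqref{eq:mom} is Jensen's.
\end{proof}

\section{Elimination of non-viable strategies}\label{app:C}

\begin{proof}[Proof of Theorem~\ref{thm:1}]
Fix $h\in H$. We find a neighbourhood $A$ of $h$ and bounds $r_f(s,s+n)\le\bar r(n)$, valid for $f\in A$ and all $s$, such that $m\sum_n\bar r(n)\le1/2$ for large $K$. Then \eqref{eq:ren} gives $\limsup_t\mu_t(A)\le\frac12\limsup_t\mu_t(A)$, and compactness finishes the proof.

Suppose first that $a\le1$ or $\delta>0$. Then there is $\theta\in(0,1)$ with $\theta>1-a$ such that $\log(1-\delta)+\Lambda(f,\theta)\le-c$ for $f$ near $h$. Given the environment, the mean size of the lineage is at most $bK$ and at most $W_{s,s+n}(f)\prod_{u=s}^{s+n-1}\xi_u$. Since $\min(x,y)\le x^{1-\theta}y^\theta$, \eqref{eq:PF} allows $\bar r(n)=CK^{1-\theta}e^{-cn}$. This suffices because $mK^{1-\theta}\to0$.

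Now let $a>1$ and $\delta=0$. Choose $\gamma'\in(0,a-1)$ with $\Lambda(h,-\gamma')>0$. By \eqref{eq:PF} there is $n_0$ with $\E[W_{0,n_0}(f)^{-\gamma'}\mid e_0]\ge2$ for $f$ near $h$. Thus $2^{-j}W_{0,jn_0}(f)^{-\gamma'}$ is a submartingale. Put $x=1/(2bK)$, and take $J=O(\log K)$ with $2^J\ge2x^{-\gamma'}$. Stopping when $W_{0,jn_0}(f)\le x$ or $j=J$ gives
\[
1\le(b^{n_0}/x)^{\gamma'}\,\PP\Big(\min_{j\le J}W_{0,jn_0}(f)\le x\ \Big|\ e_0\Big)+\tfrac12 .
\]
So this drawdown has probability at least $cK^{-\gamma'}$.

Whatever the state of the patch, the lineage has mean size at most $bK$ one generation later. If the drawdown follows, its mean size falls to $1/2$ or less, since competition only reduces reproduction. Hence in each stretch of $Jn_0+1$ generations it dies out with conditional probability at least $cK^{-\gamma'}$. For $n\ge1$, $r_f(s,s+n)$ is at most $bK$ times the probability of survival to $s+n-1$. We obtain $\sum_n\bar r(n)\le CK^{1+\gamma'}\log K=o(1/m)$.
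\end{proof}

\section{Selective sweeps in an isolated patch}\label{app:D}

In Appendices~\ref{app:D}--\ref{app:H} we assume the hypotheses of Theorem~\ref{thm:2} and fix
\[
\Gb=G(f^a),\qquad 0<\eta<\Gb/4,\qquad \ell=\lceil(3/\eta)\log K\rceil .
\]
The main step is the following statement. We prove it for $a>1$ in Appendix~\ref{app:F} and for $a<1$ in Appendix~\ref{app:G}.

\begin{prop}\label{prop:main}
Let $\varphi_t$ be the probability that the patch holds no individual with $G>\Gb-3\eta$ at time $t$. Then
\[
\lim_{K\to\infty}\limsup_{T\to\infty}\frac1T\sum_{t<T}\Big(\varphi_t+\mu_t\{G\le\Gb-3\eta\}\Big)=0 .
\]
\end{prop}

\begin{lem}\label{lem:sweep}
Suppose that $N_0\le3bK$, that no immigrants arrive up to time $\ell$, and that a focal individual at time $0$ has strategy $g$ with $G(g)\ge\eta$.
\begin{enumerate}
\item[(i)] If no individual has larger $G$, then with probability at least $K^{-o(1)}$ no strategy with $G\le G(g)-\eta$ remains at time $\ell$.
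\item[(ii)] Suppose that all other individuals have $G\le G(g)-\eta$, and fix $\beta>0$. For large $K$, with probability at least $c(\eta)>0$, only the focal lineage remains at time $\ell$ and $K^{1-\beta}\le N_\ell\le 3bK$.
\end{enumerate}
\end{lem}

\begin{proof}
Fix a typical environment. Let $f_j$ be the strategies of the other individuals, and put
\[
V_t=\Eq M_t^2,\qquad \alpha_t=\frac1{W_{0,t}(g)}\Big(1+\frac1K\sum_{v<t}\sum_jW_{0,v}(f_j)\Big).
\]
By \eqref{eq:d} and \eqref{eq:mom},
\[
V_t-V_{t-1}=\frac{d_t}{W_{0,t}(g)}=\alpha_t+\frac1K\sum_{v<t}\frac{V_v}{W_{v,t}(g)}\le\alpha_t+K^{-1+o(1)}V_\ell .
\]
Hence $V_\ell\le2\sum_{t\le\ell}\alpha_t$ for large $K$. In case (i) this is at most $K^{o(1)}$. In case (ii) we also impose \eqref{eq:lln}. Then $\alpha_t\le C(1+t)e^{-\eta t/2}$, so $V_\ell\le C(\eta)$. By the Paley--Zygmund inequality, the event $\{M_\ell\ge1/2\}$ has probability at least $1/(4V_\ell)$.

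On this event $D_{0,\ell}\ge W_{0,\ell}(g)/(6bK)$, since $Y_\ell\le3bK$. Let $L$ count the individuals with $G\le G(g)-\eta$ at time $\ell$. The martingale property gives
\[
\Eq[LD_{0,\ell}]\le K^{1+o(1)}e^{-\eta\ell}\,W_{0,\ell}(g).
\]
By Markov's inequality, the probability that $M_\ell\ge1/2$ and $L\ge1$ is at most $K^{2+o(1)}e^{-\eta\ell}\le K^{-1+o(1)}$. This proves (i), and (ii) except for the lower bound on $N_\ell$.

In case (ii), the martingale property also gives
\[
\Eq D_{0,\ell}=1+\frac1K\sum_{v<\ell}\Big(W_{0,v}(g)+\sum_jW_{0,v}(f_j)\Big)\le K^{-1+o(1)}W_{0,\ell}(g).
\]
So $D_{0,\ell}\le\frac12K^{\beta-1}W_{0,\ell}(g)$ whp, and then $M_\ell\ge1/2$ implies $Y_\ell\ge K^{1-\beta}$.
\end{proof}

\section{The lifetime of a nearly optimal colony}\label{app:E}

Here $a>1$, $\gamma=a-1$ and $\tau=\lceil K^\gamma\rceil$. Thus $\tau$ is the time scale of immigration.

\begin{lem}\label{lem:alone}
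There are constants $C_0,\lambda>0$ with the following property. Let $A$ be a compact set on which $\Gamma_a>0$ and $G\ge\Gb/2$. Then there is $\beta>0$ such that a patch without immigration, started from $N_0\ge K^{1-\beta}$ individuals of one strategy $g\in A$, satisfies
\[
\PP(N_t<yK)\le C_0y^\lambda+o(1)
\]
for each fixed $y>0$, uniformly in $\sqrt\tau\le t\le2\tau$.
\end{lem}

\begin{proof}
Choose $\gamma'>\gamma$ and $\zeta\in(0,\Gb/4)$ with $\Lambda(g,-\gamma')+\gamma'\zeta<0$ on $A$. Then choose $\beta>0$ with $(1-2\beta)\gamma'>\gamma$. If $N_t\ge K^\beta$, Poisson concentration gives
\[
K/N_{t+1}\le e^\zeta(K/N_t+1)/w(g,e_t)
\]
except with probability $\exp(-cK^\beta)$. So whp
\[
\frac K{N_t}\le U_t:=\frac{K^\beta e^{\zeta t}}{W_{0,t}(g)}+\sum_{u<t}\frac{e^{\zeta(t-u)}}{W_{u,t}(g)}
\]
for $t\le2\tau$, as long as $U$ has not exceeded $K^{1-\beta}$. By \eqref{eq:PF}, the moments of order $\gamma'$ of the summands decay geometrically in $t-u$. Hence $\E U_t^{\gamma'}\le CK^{\beta\gamma'}$, and
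\[
\PP\Big(\max_{t\le2\tau}U_t>K^{1-\beta}\Big)\le C\tau K^{-(1-2\beta)\gamma'}\to0 .
\]
Finally take $\lambda\in(0,1)$ such that $\Lambda(g,-\lambda)\le-\lambda\Gb/3$ whenever $G(g)\ge\Gb/2$. Subadditivity of $x^\lambda$ gives $\E U_t^\lambda\le C_0+o(1)$ for $t\ge\sqrt\tau$, with $C_0$ and $\lambda$ independent of $A$. Apply Markov's inequality.
\end{proof}

\begin{lem}\label{lem:repel}
For $y,\eps'\in(0,1)$ there are $\sigma>0$ and $n_1$ such that the following holds for large $K$. Suppose the patch contains between $yK$ and $3bK$ individuals of strategy $g$ and one intruder of strategy $h$, with $G(h)\le G(g)+2\sigma$. Without immigration, the intruder's lineage survives $n_1$ generations with probability at most $\eps'$. The residents still number at least $cK$ at that time whp.
\end{lem}

\begin{proof}
Fix $n$ and the first $n$ environments. The intruder's lineage has mean size at most $b^n$. As $K\to\infty$, the density $N_t/K$ therefore follows the recursion $x\mapsto w(g,e_t)x/(1+x)$ up to a uniform $o(1)$ error, whp. This proves the last claim. It also shows that the intruder's lineage can be coupled whp to a Poisson branching process with mean sizes
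\[
z_t=\frac{W_{0,t}(h)}{1+(N_0/K)\sum_{u<t}W_{0,u}(g)}\le\frac by\,\frac{W_{0,t}(h)}{W_{0,t}(g)} .
\]
Let $q_t$ be the probability that one of its individuals at time $t$ has descendants at time $n$. Then $q_t=1-\exp(-q_{t+1}z_{t+1}/z_t)$. The inequality $1/(1-e^{-x})\ge1/x+1/2$ gives $1/(q_tz_t)\ge1/(q_{t+1}z_{t+1})+1/(2z_t)$. Thus $q_0\le2/\sum_{t<n}z_t^{-1}$, a bound of the kind used by \citet{agresti}. Up to $o(1)$, the survival probability is at most
\[
\psi_n(g,h)=\max_e\ \E\Big[\min\Big\{1,\frac{2b}{y\sum_{t<n}W_{0,t}(g)/W_{0,t}(h)}\Big\}\ \Big|\ e_0=e\Big].
\]
This function is continuous and decreases with $n$.

If $G(h)\le G(g)$, then $\log(W_{0,t}(g)/W_{0,t}(h))$, observed at the returns to $e_0$, is a random walk with non-negative mean. Almost surely it does not tend to $-\infty$, so $\psi_n(g,h)\to0$. By Dini's theorem, $\psi_{n_1}<\eps'/2$ on $\{G(h)\le G(g)\}$ for some $n_1$. By compactness the same holds on $\{G(h)\le G(g)+2\sigma\}$ for small $\sigma$.
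\end{proof}

Given $\beta$, we say that a lineage {\em holds} the patch at time $t$ if it is alone there and $K^{1-\beta}\le N_t\le3bK$.

\begin{lem}\label{lem:hold}
There is $y_0>0$ with the following property. For every $\eps\in(0,1/4)$ there are $\beta>0$ and a compact set $A\subset\{G\ge\Gb-\eta\}$ with $\mu_0(A)>0$, such that for large $K$, all $s$ beyond some $t_0(K)$, and $\tau\le n\le2\tau$:

A lineage with strategy in $A$ that holds the patch at time $s$ also holds it at time $s+n$ with probability at least $1-\eps$. It holds it with $N_{s+n}\ge y_0K$ with probability at least $1/2$.
\end{lem}

\begin{proof}
Choose $y_0$ with $C_0y_0^\lambda\le1/8$, and $y<1$ with $(5b+1)C_0y^\lambda\le\eps/3$. Take $\sigma\le\eta$ and $n_1$ from Lemma~\ref{lem:repel}, with $\eps'=\eps/(15b)$. Since $\Gamma_a$ is concave and somewhere positive, it is positive at points arbitrarily near $f^a$. Let $A$ be a small closed ball in $\Delta$ on which $\Gamma_a>0$ and $G\ge\Gb-\sigma$. Take $\beta$ from Lemma~\ref{lem:alone}.

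By the definition of $f^a$, we have $\Gamma_a<0$ on $H=\{G\ge\Gb+\sigma\}$. Theorem~\ref{thm:1} provides $t_0(K)$ beyond which $\mu_t(H)\le1/K$.

The expected number of immigrants in $(s,s+n]$ is at most $4b\tau mK\le5b$. Whp none of them lies in $H$, and their arrival times are at least $2\sqrt\tau$ away from each other and from both ends. Condition on such a list of immigrants, and treat them in order.

By Lemma~\ref{lem:alone}, each immigrant meets at least $yK$ residents, except with probability $C_0y^\lambda+o(1)$. By Lemma~\ref{lem:repel}, the resident lineage then holds the patch again $n_1$ generations later, except with probability $\eps'+o(1)$. Lemma~\ref{lem:alone} applies once more to the final interval. Averaging over the list, the total probability of failure is at most
\[
(5b+1)C_0y^\lambda+5b\eps'+o(1)<\eps .
\]
The further requirement $N_{s+n}\ge y_0K$ costs at most $1/8+o(1)$.
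\end{proof}

\section{Selection under rare immigration}\label{app:F}

\begin{proof}[Proof of Proposition~\ref{prop:main} for $a>1$]
Call the patch {\em open} at time $s$ if $N_s<3bK$ and it has no individual with $G>\Gb-2\eta$. Let $\pi_s$ be the probability of this event. It is positive, since an empty patch is open.

\medskip\noindent{\em Step 1: open patches are rare.}
Fix $\eps$, take $A$ and $\beta$ from Lemma~\ref{lem:hold}, and add an individual of strategy $g\in A$ at a time $s>t_0$. Whp no immigrant arrives in the next $\ell$ generations. If the patch was open, Lemma~\ref{lem:sweep}(ii) shows that the added lineage holds it at time $s+\ell$ with probability at least $c(\eta)/2$. For $t\ge s+2\tau$, divide $[s+\ell,t]$ into at most $(t-s)/\tau$ intervals with lengths in $[\tau,2\tau]$. Lemma~\ref{lem:hold} gives
\[
r_g(s,t)\ge c_1K\pi_s(1-\eps)^{(t-s)/\tau}.
\]
Here $c_1\in(0,1/3)$ does not depend on $\eps$. Put
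\[
X_t=(1-\eps)^{-t/\tau}\mu_t(A),\qquad S_t=\frac{c_1}\tau\sum_{t_0<s\le t}\pi_sX_{s-1}.
\]
Since $mK\ge1/\tau$, equation \eqref{eq:ren} gives $X_t\ge S_{t-2\tau}$. Let $\bar\pi_j$ be the average of $\pi_s$ over $3\tau j<s\le3\tau(j+1)$. For these $s$ we have $X_{s-1}\ge S_{3\tau(j-1)}$. Hence, for large $j$,
\[
S_{3\tau(j+1)}\ge(1+3c_1\bar\pi_j)\,S_{3\tau(j-1)}>0 .
\]
On the other hand $\mu_t(A)\le2b$, so $S_t\le Ct(1-\eps)^{-t/\tau}$. Multiply the displayed inequalities over $j$, and use $\log(1+x)\ge x/2$ on $[0,1]$. This yields
\[
\limsup_{T\to\infty}\frac1T\sum_{t<T}\pi_t\le\frac4{c_1}\log\frac1{1-\eps}
\]
for large $K$. As $\eps$ was arbitrary, the left side tends to $0$ as $K\to\infty$.

\medskip\noindent{\em Step 2: slow strategies are confined to open patches.}
Let $t\ge\sqrt\tau$. Whp no immigrant arrives in the $\lfloor\sqrt\tau\rfloor$ generations up to $t$. Condition on this, and divide these generations into stretches of length $\ell$. If the patch is not open at time $t$, each stretch begins with an individual having $G>\Gb-2\eta$. Whenever a stretch begins in this way, apply Lemma~\ref{lem:sweep}(i) to an individual with maximal $G$. With conditional probability at least $K^{-o(1)}$, the stretch removes all strategies with $G\le\Gb-3\eta$.

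There are $K^{\gamma/2-o(1)}$ stretches. So the probability that the patch is not open and contains such a strategy at time $t$ is $o(1)$. It follows that $\mu_t\{G\le\Gb-3\eta\}\le3b\pi_t+o(1)$. Also $\varphi_t\le\pi_t+o(1)$, and Step 1 completes the proof.
\end{proof}

\section{Selection under frequent immigration}\label{app:G}

Here $a<1$, so $\Gb=G^*$. Put $\beta=(1-a)/4$. In any stretch of $O(\log K)$ generations, whp at most $3bmK$ immigrants arrive per generation.

\begin{lem}\label{lem:suppress}
Fix $q>0$, and let $L_t$ count the individuals with $G\le q$. Suppose that $N_s\le3bK$ and that at least $K^\beta$ individuals have $G\ge q+\eta$ at time $s$. Then whp $L_t\le K^{1-c}$ and $N_t\ge K^{1-o(1)}$ for all $t\in[s+\ell,s+3\ell]$.
\end{lem}

\begin{proof}
Fix a typical environment on $[s,s+3\ell]$. Put $R_t=D_{s,t}e^{-q(t-s)}$ and $R_t^*=\max_{s\le u\le t}R_u$. We first prove two bounds that hold whp throughout the stretch.

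Let $L_{u,t}$ be the part of $L_t$ descended from founders that arrived at time $u$. Then $\Eq[L_{u,t}R_t/R_u]$ is at most $K^{1+o(1)}$ for $u=s$, and at most $mK^{1+o(1)}$ for $u>s$. Markov's inequality and a union bound over $O(\ell^2)$ pairs give
\begin{equation}\label{eq:L}
L_t\le K^{1+o(1)}(1+mR_t^*)/R_t .
\end{equation}

Next let $q'\in\{q,q+\eta\}$, and suppose that $J\ge K^\beta$ individuals have $G\ge q'$ at time $u$. Put $J_v=Je^{q'(v-u)}/D_{u,v}$, and let $\bar M$ be the average of their martingales. By \eqref{eq:var}, the increment of $\bar M$ at time $v$ has conditional variance at most $K^{o(1)}\bar M_{v-1}/J_v$. Stop $\bar M$ just before $J_v$ first falls below $K^{\beta/2}$, which is allowed because $J_v$ is predictable. By Doob's inequality, the stopped martingale stays above $1/2$ except with probability $K^{-\beta/2+o(1)}$. Hence, for all $u$ and $q'$ at once,
\begin{equation}\label{eq:J}
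N_v\ge K^{-o(1)}J_v\qquad\text{as long as }J_u,\dots,J_v\ge K^{\beta/2}.
\end{equation}

We must have $R^*_{s+\ell}>K^{\beta/2}$. Otherwise \eqref{eq:J}, with $u=s$ and $q'=q+\eta$, would give $N_{s+\ell}\ge e^{\eta\ell}>3bK$.

Now fix $t\ge s+\ell$, and let $u+1$ be the first time at which $R$ attains $R_t^*$. Since $R_{u+1}>R_u$, we have $N_u\ge qK$. Also $R_u\ge R_t^*/(1+3b)$, so \eqref{eq:L} gives $L_u=o(K)$. Apply \eqref{eq:J} at time $u$, with $q'=q$ and $J\ge qK/2$. For $u\le v\le t$ we have $J_v=JR_u/R_v\ge cK$, and therefore
\[
3bK\ge N_t\ge K^{1-o(1)}R_t^*/R_t .
\]
This proves the bound on $N_t$ and shows that $R_t\ge K^{-o(1)}R_t^*$. Then \eqref{eq:L} gives $L_t\le K^{1+o(1)}(K^{-\beta/2}+m)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:main} for $a<1$]
Let $I_j=[j\ell,(j+1)\ell]$. Call $j$ {\em strong} if, with probability at least $1/2$, the patch contains at least $K^\beta$ individuals with $G\ge G^*-\eta$ at some time in $I_j$. Otherwise call $j$ {\em weak}.

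Let $j$ be strong. Lemma~\ref{lem:suppress}, applied at the first such time with $q=G^*-2\eta$, gives $\mu_{(j+2)\ell}\{G>G^*-2\eta\}\ge K^{-o(1)}$. So whp the next generation receives at least $K^{1-a-o(1)}\ge K^\beta$ immigrants of this kind. Apply the lemma again, with $q=G^*-3\eta$. It shows that $\varphi_t+\mu_t\{G\le G^*-3\eta\}=o(1)$ on $I_{j+4}$. It remains to prove that weak indices are rare.

Fix $\eps>0$, and put $A=\{G\ge G^*-\eps\eta/4\}$ and $x_j=\mu_{j\ell}(A)>0$. We claim that for large $K$,
\begin{equation}\label{eq:x}
x_{j+1}\ge K^{-\eps}x_j\ \text{ for all }j,\qquad x_{j+1}\ge K^{(1-a)/2-\eps}x_j\ \text{ for weak }j.
\end{equation}
Since $x_j\le2b$, the weak indices then have upper density at most $2\eps/(1-a)$, as required.

For the first inequality, add an individual of strategy $g\in A$ at time $s=j\ell$, and fix a typical environment. Let $B=\max_{t\in I_j}d_te^{-G^*(t-s)}$. Whp there are $O(K)$ founders at time $s$ and $O(mK)$ at each later time. Then \eqref{eq:d} gives $B\le K^{o(1)}(1+mB)$, so $B\le K^{o(1)}$. By \eqref{eq:mom}, the expected size of the added lineage at time $s+\ell$ is at least $K^{-3\eps/4-o(1)}$. This holds conditionally on any history before $s$. Given that history $Z_s$ is a Poisson process, and the Mecke formula yields the first inequality.

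For the second, let $j$ be weak and add the individual at time $s=j\ell+1$. This does not alter the other founders. With probability at least $1/3$, the environment is typical, the above bounds on the founders hold, and in each generation up to $(j+1)\ell$ at most $K^\beta+1$ founders have $G\ge G^*-\eta$. Put
\[
F(n)=e^{(G^*-\eta)n}+K^{2\beta-1}e^{G^*n},\qquad B=\max_{s\le t\le(j+1)\ell}\frac{d_t}{F(t-s)} .
\]
In \eqref{eq:d}, the founders at time $s$ contribute at most $K^{o(1)}F(v-s)$ to the term with index $v$. Those at a time $u>s$ contribute at most
\[
K^{o(1)}BF(u-s)\Big(me^{(G^*-\eta)(v-u)}+K^{\beta-1}e^{G^*(v-u)}\Big)\le K^{o(1)}B\,(m+K^{-\beta})F(v-s).
\]
As $F$ is increasing, we again get $B\le K^{o(1)}$. Since $F(\ell-1)\le CK^{2\beta-1}e^{G^*\ell}$, \eqref{eq:mom} gives
\[
r_g(j\ell+1,(j+1)\ell)\ge K^{1-2\beta-\eps}.
\]
The corresponding term of \eqref{eq:ren} is the second inequality in \eqref{eq:x}.
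\end{proof}

\section{Abundance and concentration in permanent patches}\label{app:H}

\begin{proof}[Proof of Theorem~\ref{thm:2}]
An empty patch is counted in $\varphi_t$, so Proposition~\ref{prop:main} gives the claim about occupancy. We next bound the mean density from below, uniformly in $K$.

Put $q=\Gb/4$ and $n=\lceil(4/q)\log K\rceil$. Let $E_s$ be the event that $D_{s,v}>e^{q(v-s)/4}$ for some $v\in(s,s+n]$. Suppose that an individual of strategy $g$ with $G(g)\ge q$ is present at time $s$. With probability at least $1/2$ we have $W_{s,v}(g)\ge ce^{3q(v-s)/4}$ for all $v$, by \eqref{eq:lln} with $q$ in place of $\eta$. Fix such an environment.

Stop the martingale of this individual just before the inequality defining $E_s$ first holds, or else at time $s+n$. By \eqref{eq:var} its second moment is at most $1+C\sum_{i\ge1}e^{-qi/2}$. So it ends above $1/2$ with probability at least $c$. If it does so and $E_s$ fails, then $N_{s+n}\ge ce^{qn/2}\ge cK^2$, which has negligible probability. Since $\Gb-3\eta>q$, we conclude that $\PP(E_s)\ge c(1-\varphi_s)$.

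Scan the times $s<T$ in increasing order. When $E_s$ occurs, record a corresponding interval $[s,v)$ and continue from $v$. The recorded intervals are disjoint and cover all $s<T$ for which $E_s$ occurs. On each of them the average of $N_u/K$ is at least $q/4$. Taking expectations,
\[
\sum_{t<T+n}|\mu_t|\ge c\sum_{s<T}(1-\varphi_s).
\]
By Proposition~\ref{prop:main}, $\liminf_TT^{-1}\sum_{t<T}|\mu_t|\ge c$ for all large $K$.

Finally let $U$ be a neighbourhood of $f^a$. By compactness and the uniqueness of $f^a$, for small $\eta$ the complement of $U$ lies in $\{G\le\Gb-3\eta\}\cup\{\Gamma_a\le-\eta\}$. The average mass of the first set is $o(1)$ by Proposition~\ref{prop:main}. That of the second is zero for large $K$ by Theorem~\ref{thm:1}. This proves \eqref{eq:select}.
\end{proof}

\section{Selection in ephemeral patches}\label{app:I}

\begin{proof}[Proof of Theorem~\ref{thm:3}]
The hypotheses force $\Gamma_a<0$ everywhere when $a\ge1$, so $a<1$. Put $\Psi(f,\theta)=\log(1-\delta)+\Lambda(f,\theta)$. The function $\max_f\Psi(f,\theta)$ is convex, negative for small $\theta>0$, and positive at $1-a$. It therefore has a unique positive zero $\theta^*$, with $\theta^*<1-a$, and $a^*=1-\theta^*$. Let $S=\{f:\Psi(f,\theta^*)=0\}$ be the set of maximizers. For i.i.d.\ environments it is a point, by strict concavity. Fix an open neighbourhood $U$ of $S$.

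\medskip\noindent{\em Step 1: an upper bound outside $U$.}
For $h\notin U$, choose $\theta\in(\theta^*,1-a)$ and $\zeta>0$ with $\Psi(h,\theta)+\theta\zeta<0$. Choose a neighbourhood $A$ of $h$ on which $w(f,\cdot)\le e^\zeta w(h,\cdot)$. Then $z_t=\Eq Z_t(A)/K$ satisfies
\[
z_t\le2b,\qquad z_{t+1}\le\xi_te^\zeta w(h,e_t)z_t+m\mu_t(A).
\]
Iterate the second bound, and use \eqref{eq:PF} and the subadditivity of $x^\theta$:
\[
\mu_t(A)\le2b\,\E z_t^\theta\le Ce^{-ct}+C\sum_{n<t}e^{-cn}\big(m\mu_{t-1-n}(A)\big)^\theta .
\]
Hence $\limsup_t\mu_t(A)\le Cm^{\theta/(1-\theta)}$. By compactness there is $\theta_1\in(\theta^*,1-a)$ with
\begin{equation}\label{eq:upper}
\limsup_{t\to\infty}\mu_t(\Delta\setminus U)\le Cm^{\theta_1/(1-\theta_1)} .
\end{equation}

\noindent{\em Step 2: favourable runs.}
Fix $f^*\in S$, and let $\chi$ be the right Perron vector of $[w(f^*,e)^{\theta^*}P_{ee'}]$. Then
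\[
Q_{ee'}=\exp(-\Lambda(f^*,\theta^*))\,w(f^*,e)^{\theta^*}P_{ee'}\,\chi(e')/\chi(e)
\]
is an irreducible transition matrix. Let $G_Q$ denote growth rates under $Q$, and put $v=G_Q(f^*)$. The derivative formula for a simple eigenvalue gives $v=\partial_\theta\Lambda(f^*,\theta^*)$. This is positive, because $\Psi(f^*,\cdot)$ is convex, negative for small $\theta>0$, and zero at $\theta^*$.

Up to bounded factors, the $P$-probability of a path of length $n$ is its $Q$-probability times $e^{n\Lambda(f^*,\theta^*)}W_{0,n}(f^*)^{-\theta^*}$. This has two consequences. First, Jensen's inequality gives $\Lambda(f,\theta^*)\ge\Lambda(f^*,\theta^*)+\theta^*(G_Q(f)-v)$. Since $f^*$ is a maximizer,
\begin{equation}\label{eq:GQ}
G_Q(f)\le v\qquad\text{for all }f .
\end{equation}
Second, call a stretch of $n=O(\log K)$ generations {\em favourable} if it has no disturbance and is typical for $Q$. Since $\Psi(f^*,\theta^*)=0$, a stretch is favourable with probability $K^{o(1)}e^{-\theta^*vn}$, from any initial state.

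\medskip\noindent{\em Step 3: a lower bound on the total density.}
Fix $\theta_0\in(\theta^*,\theta_1)$ and put
\[
\rho=m^{1/(1-\theta_0)},\qquad \sigma=\frac{\theta_0-\theta^*}4,\qquad n=\Big\lfloor\frac{1-\sigma}v\log\frac1\rho\Big\rfloor .
\]
Then $m\rho^{\theta_0}=\rho$ and $\rho K\ge1$. Let $A$ be a neighbourhood of $f^*$ so small that, for large $K$, every $g\in A$ has $W_{s,s+n}(g)\ge\rho^{-(1-2\sigma)}$ on favourable stretches. By Lemma~\ref{lem:plant} and Jensen's inequality,
\begin{equation}\label{eq:r}
r_g(s,s+n)\ge\E\Big[W_{s,s+n}(g)\prod_{u=s}^{s+n-1}\xi_u\,e^{-\Eh N_u/K}\Big].
\end{equation}
As $\Eh N_u\le3bK$, we always have $m\,r_g(s,s+n)\ge K^{-C}$.

If $\delta>0$, put $n'=1$ and say that the patch is {\em cleared} at $s$ if $\xi_{s-1}=0$. If $\delta=0$, take $n'=O(\log K)$ with $e^{G^*n'}\le\rho$, and say that it is cleared if $[s-n',s]$ is typical. In both cases clearing has probability at least $c$.

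Call $s\ge n'$ {\em quiet} if $|\mu_u|\le\rho^{\theta_0}$ for $s-n'\le u\le s+n$. The mean number of immigrants per generation is then at most $\rho K$, and a cleared patch has $\Eq N_s\le\rho K^{1+o(1)}$. If a favourable stretch follows, \eqref{eq:GQ} bounds all growth factors within it by $K^{o(1)}\rho^{-(1-\sigma)}$. Since $\rho K\ge1$, the planted individuals add no more than the bound for the immigrants. So $\Eh N_u\le K^{1+o(1)}\rho^\sigma$ throughout the stretch, and the product in \eqref{eq:r} is $1-o(1)$. Thus, for quiet $s$ and $g\in A$,
\[
m\,r_g(s,s+n)\ge K^{-o(1)}\rho^{1-\theta_0}\,\rho^{\theta^*}\rho^{-(1-2\sigma)}=K^{-o(1)}\rho^{-2\sigma}\ge K^c .
\]

Apply \eqref{eq:ren} with $s_j=j(n+1)+1$. From time $s_j-1$ to time $s_{j+1}-1$, the mass of $A$ is multiplied by at least $K^c$ if $s_j$ is quiet, and by at least $K^{-C}$ in any case. This mass is positive and bounded. So the indices $j$ for which $s_j$ is not quiet have lower density at least $c/(c+C)$. Each of them provides a time $u$ within $O(\log K)$ of $s_j$ at which $|\mu_u|>\rho^{\theta_0}$. Therefore
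\[
\liminf_{T\to\infty}\frac1T\sum_{t<T}|\mu_t|\ge\frac{c\,m^{\theta_0/(1-\theta_0)}}{\log K} .
\]
This proves persistence. Since $\theta_0<\theta_1$, comparison with \eqref{eq:upper} proves \eqref{eq:select}.
\end{proof}

\end{appendices}

\end{document}
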